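# On the Eventual Agreement of Winners in Self-Organizing Maps

Claude

*Autonomous unpublished manuscript*

**Two self-organizing maps are trained on the same inputs from initial states that differ at every neuron. We ask whether they eventually choose the same winner at every step. The inputs have a positive Lipschitz density on a convex body, the gain is $a/n$, and the neighborhood shrinks to the winner in finite time. We work on the event that both maps converge to the same nondegenerate minimum of the distortion. Let $p$ be the smallest cell probability there, and $\lambda<p$ the smallest eigenvalue of the Hessian. We prove that the maps disagree infinitely often if $a\le 1/p$ and finitely often if $a>1/\lambda$. For $1/p<a<1/\lambda$ both outcomes have positive probability, and the outcome decides the power of $n$ at which the initial states are forgotten. At $a=1/\lambda$ the answer can depend on the dimension. For two neurons on an isotropic cylinder, eventual agreement is certain in dimensions two to four, but not in five or more.**

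## 1 Introduction

Yin and Allinson (1995) write each weight of Kohonen's (1984) self-organizing map (SOM) as the sum of two terms. The first is the initial weight multiplied by a product that tends to zero. The second is a weighted sum of inputs. They argue that the second term does not depend on the initial states, although it is built from the winners, which do. This suggests a question. If training is repeated on the same inputs from other initial states, does the sequence of winners change in only finitely many places?

The theory of decreasing gains mostly concerns a single run: its convergence (Cottrell *et al.* 1998; So *et al.* 2022) and its fluctuations (Ritter and Schulten 1988). For gain $a/n$, the general limit theorems of stochastic approximation change form at $a\lambda=1/2$, where $\lambda$ is the slowest relaxation rate (Zhang 2016). The closest work on two runs is that of Burton and Faris (1996). In their winner-only model with constant gain, runs with common inputs approach each other exponentially fast. With gain $a/n$ the approach is polynomial, and convergence does not settle the question. We know of no earlier treatment of it.

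Here we study the difference of the two runs, measured in units of the gain. Each disagreement enlarges this difference and so makes further disagreements more likely. The disagreements therefore resemble a branching process, which can die out or survive. For runs with a common nondegenerate limit, we find the exact range of $a$ in which each outcome is certain, apart from some cases at one critical value. We also find the growth rate below that value. The growth theorem is an analogue of that of Kesten and Stigum (1966). At the critical value we use the Lyapunov functions of Lamperti (1960), guided by the recurrence criterion of Georgiou *et al.* (2016) for zero-drift walks.

## 2 Two Runs of the Algorithm and Their Rewritten Form

Let $\mathbf X\subset\mathbb R^N$ be compact and convex, with nonempty interior. The inputs $x(n)$ are independent with law $\mu$, whose density $f$ is positive and Lipschitz on $\mathbf X$. There are $K\ge2$ neurons, with state $w=(w_1,\dots,w_K)\in\mathbf X^K$. The winner $\nu(n)$ is the neuron nearest to $x(n)$, ties going to the smallest index, and

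$$w_c(n+1)=w_c(n)+\frac an\,h(c,\nu(n),n)\,[x(n)-w_c(n)],\qquad n\ge n_0>a>0. \tag{2.1}$$

The neighborhood function $h$ takes values in $[0,1]$. As in Yin and Allinson (1995), it shrinks to the winner: $h(c,\nu,n)=1\{c=\nu\}$ for all large $n$. From then on the update is $(a/n)G(w(n),x(n))$, where $G(w,x)$ has $x-w_\nu$ in the winner's block and zeros elsewhere.

A second run $w'(n)$, with winners $\nu'(n)$, uses the same inputs. The initial states are fixed, with $w_c(n_0)\ne w'_c(n_0)$ for every $c$. Write $P_n,E_n$ for conditioning on the inputs before time $n$, and put

$$\Delta(n)=w(n)-w'(n),\qquad Z_n=\frac na\Delta(n),\qquad q_n=P_n(\nu(n)\ne\nu'(n)).$$

Let $D_n$ be the number of *disagreements* $\nu(k)\ne\nu'(k)$ with $k<n$, and let $D=\lim D_n$.

Fix a state $w^*$ of distinct points, each the centroid of its Voronoi cell $X_c\subset\mathbf X$. These points are interior to $\mathbf X$. Put $p_c=\mu(X_c)$, $p=\min_c p_c$, and

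$$\rho_n=|w(n)-w^*|+|w'(n)-w^*|,\qquad \mathcal C=\{\rho_n\to0\}.$$

Runs whose labeled partitions have different limits disagree on a positive fraction of steps, so $\mathcal C$ is the case of interest.

A *face* is a set $F_{ij}=X_i\cap X_j$, $i\neq j$, of positive area (a point if $N=1$). Since $\mathbf X$ is convex, the faces join the neurons into a connected graph. For $y\in X_i\cap X_j$, let $\xi(y)\in\mathbb R^{NK}$ have $y-w_i^*$ in block $i$, $w_j^*-y$ in block $j$, and zeros elsewhere. Let $\Xi$ be the compact set of all these vectors, over ordered pairs $i\ne j$. Count each face once, in either order, and give it the measure $\sigma(dy)=f(y)\,dy/|w_i^*-w_j^*|$. Define

$$A=\operatorname{diag}(p_cI_N)-\int\xi\xi^T d\sigma,\qquad \|z\|_\sigma=\int|\langle\xi,z\rangle|\,d\sigma. \tag{2.2}$$

The matrix $A$ is the Hessian at $w^*$ of the distortion $\frac12\int\min_c|x-w_c|^2d\mu$ (cf. Pollard 1982). **We assume that $A$ is positive definite.** Let $\lambda$ be its smallest eigenvalue, $\mathbf S$ the corresponding eigenspace, and $\Pi$ the orthogonal projection onto $\mathbf S$.

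Say that $z$ *sees* a face if the affine function $\langle\xi,z\rangle$ is not identically zero on it. Then

$$z\text{ sees }F_{ij}\text{ whenever }|z_i|\ne|z_j|. \tag{2.3}$$

Indeed, the vectors $y-w_i^*$, $y\in F_{ij}$, span $\mathbb R^N$, and a single linear reflection carries each of them to $y-w_j^*$. If $z$ does not see the face, that reflection carries $z_i$ to $z_j$.

Three facts follow.

- We have $\lambda<p$, by testing $A$ on a vector supported on a neuron with $p_c=p$.
- Every nonzero $z\in\mathbf S$ sees a face, since otherwise $\langle Az,z\rangle\ge p|z|^2$.
- Every $\xi(y)\in\Xi$ sees a face. It sees $X_i\cap X_j$ if that is a face, and otherwise it sees every face of $i$.

For two states $w,w'$ and an input $x$, put $J=G(w,x)-G(w',x)$. Below, $c$ and $C$ also denote positive constants, which do not depend on the time or the states.

**Lemma 2.1.** *Let $\Delta=w-w'$, and let $\rho=|w-w^*|+|w'-w^*|$ be small. For each locally Lipschitz function $\phi$,*

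$$\int_{\nu\ne\nu'}\phi(J)\,d\mu=\int\phi\big(\operatorname{sgn}\langle\xi,\Delta\rangle\,\xi\big)\,|\langle\xi,\Delta\rangle|\,d\sigma+O(\rho|\Delta|). \tag{2.4}$$

*Proof.* Let $Q_{ij}(x,w)=\frac12(|x-w_i|^2-|x-w_j|^2)$. Fix $i\ne j$, put $\ell=|w_j^*-w_i^*|$, and write $x=y+r(w_j^*-w_i^*)/\ell$, with $y$ on the bisector $\Gamma$ of $w_i^*$ and $w_j^*$. Extend $\xi$ to $\Gamma$ by the same formula. The function $Q_{ij}$ increases in $r$. Its zero $r(y,w)$ is smooth, with $r(y,w^*)=0$ and $\nabla_wr(y,w^*)=\xi(y)/\ell$.

The event $\{\nu=i,\nu'=j\}$ lies in the layer $r(y,w')\le r\le r(y,w)$. There $|r|\le C\rho$, and the layer has thickness $\langle\xi(y),\Delta\rangle^+/\ell+O(\rho|\Delta|)$.

Discard those $y$ that lie within $C\rho$ of $\partial\mathbf X$, or have $|Q_{ik}(y,w^*)|\le C\rho$ for a third neuron $k$. In the bounded region concerned they have area $O(\rho)$, because $\Gamma$ meets the interior of $\mathbf X$ and no such $Q_{ik}(\cdot,w^*)$ vanishes identically on $\Gamma$.

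For each remaining $y$, the segment of the layer over $y$ lies in the event, up to its endpoints, if $y\in X_i\cap X_j$. Otherwise it misses the event. In the first case $f=f(y)+O(\rho)$ and $J=\xi(y)+O(\rho)$ on the segment. Integrate and sum over ordered pairs, noting that exchanging $i$ and $j$ changes the sign of $\xi$. □

Taking $\phi=1$ gives

$$q_n=\|\Delta(n)\|_\sigma+O(\rho_n|\Delta(n)|). \tag{2.5}$$

Comparison with $w^*$ shows that neuron $c$ wins with probability $p_c+O(\rho)$. At an agreement, $J$ is minus the winner's block of $\Delta$. Applying 2.4 to the coordinate functions therefore gives

$$\int J\,d\mu=-A\Delta+O(\rho|\Delta|). \tag{2.6}$$

At a disagreement, the distance from $J$ to $\Xi$ tends to zero uniformly as $\rho\to0$, by compactness.

We shall often use two results of Lévy. The zero–one law says that $P_n(\mathcal E)\to1_{\mathcal E}$ almost surely (a.s.). The conditional Borel–Cantelli lemma says that, a.s., the count of a sequence of adapted events and the sum of their conditional probabilities are finite together, and are asymptotically equivalent when infinite.

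## 3 The Effect of Initial States While the Winners Agree

From now on $m$ is a large time, after the neighborhood has shrunk. Estimates for $P_m$ hold for every pair of states at time $m$ that meets the stated conditions. The product of Yin and Allinson is

$$b_c(m,n)=\prod_{k=m}^{n-1}\Big(1-\frac ak1\{\nu(k)=c\}\Big).$$

If there is no disagreement in $[m,n)$, then

$$\Delta_c(n)=b_c(m,n)\Delta_c(m). \tag{3.1}$$

Put $\theta=\min(a\lambda,1/2)/10$.

**Lemma 3.1.** *Let $\beta\in\{2\theta,7\theta\}$ and $\delta=\rho_m+m^{-\beta}$. If $\rho_m$ is below a small constant, then outside an event of $P_m$-probability at most $\exp(-m^{1-2\beta-\theta})$ we have, for all $n\ge m$ and all $c$,*

$$\rho_n\le4\delta(m/n)^{8\theta},\qquad |\log b_c(m,n)+ap_c\log(n/m)|\le C\delta. \tag{3.2}$$

*Proof.* Put $u_k=w(k)-w^*$. By 2.6 with $w'=w^*$,

$$u_{k+1}=(I-aA/k)u_k+(a/k)\big(\varepsilon_k+O(|u_k|^2)\big),$$

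where the $\varepsilon_k$ are bounded martingale differences. The matrices $\Phi(k,n)=\prod_{l=k}^{n-1}(I-aA/l)$ have norm at most $(k/n)^{10\theta}$.

In the sum $\sum_{k=m}^{n-1}(a/k)\Phi(k+1,n)\varepsilon_k$, the squared bounds on the terms add up to at most $Cm^{-1}(m/n)^{18\theta}$. By Azuma's inequality, the sum exceeds $m^{-\beta}(m/n)^{8\theta}$ in norm with probability at most $C\exp(-cm^{1-2\beta}(n/m)^{2\theta})$. Likewise, the martingale

$$M_n=\sum_{k=m}^{n-1}\frac ak\big[1\{\nu(k)=c\}-P_k(\nu(k)=c)\big]$$

ever exceeds $m^{-\beta}$ in modulus with probability at most $2\exp(-cm^{1-2\beta})$. The union of these events, over $n$, the neurons and both runs, has the stated probability.

Outside it, $|u_n|\le2\delta(m/n)^{8\theta}$ by induction. The initial term and the noise contribute at most $\delta(m/n)^{8\theta}$, and the quadratic terms at most $C\delta^2(m/n)^{8\theta}$. The same holds for $w'$. Finally,

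$$\log b_c(m,n)=-ap_c\log(n/m)-M_n+O\Big(1/m+\sum_{k\ge m}\rho_k/k\Big).\qquad\square$$

By the Borel–Cantelli lemma, a.s. on $\mathcal C$,

$$\rho_n=O(n^{-8\theta}),\quad\text{and }n^{ap_c}b_c(m,n)\text{ has a limit in }(0,\infty). \tag{3.3}$$

The second claim follows from the Cauchy criterion and 3.2.

Call the pair *settled* at time $m$ if $\rho_m\le m^{-6\theta}$. Let $\tau$ be the first $n\ge m$ with $\rho_n>n^{-\theta}$, so that $\{\tau=\infty\}\subset\mathcal C$. The two choices of $\beta$ give the following.

- From a settled pair, $P_m(\tau<\infty)=o(1)$ as $m\to\infty$.
- If $\rho_m\le m^{-7\theta}$, the pair stays settled forever with probability $1-o(1)$.

**Lemma 3.2.** *Let $ap>1$. From a settled pair at time $m$, the probability that $\mathcal C$ occurs with no further disagreement is at least $\frac12e^{-C|Z_m|}$.*

*Proof.* Let $T\ge m$ be the time of the next disagreement. Let $\zeta$ be the first time at which 3.2 fails for $\beta=2\theta$. For $n\le T$ and $n<\zeta$, equations 2.5 and 3.1 give $q_n\le C|\Delta(m)|(m/n)^{ap}$. These bounds are at most $1/2$, and their sum is at most $C|Z_m|$. Hence

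$$1\{T\ge n\wedge\zeta\}\prod_{k=m}^{n\wedge\zeta-1}(1-q_k)^{-1}$$

is a martingale of mean one, bounded by $e^{C|Z_m|}$. So $P_m(T\ge\zeta)\ge e^{-C|Z_m|}$. Now subtract $P_m(\zeta<\infty)\le\exp(-m^{1-5\theta})$, which is much smaller because $|Z_m|\le m^{1-6\theta}/a$. □

**Lemma 3.3.** *Almost surely on $\mathcal C\cap\{D<\infty\}$, each $n^{ap_c}\Delta_c(n)$ has a nonzero limit, and $n^{ap}q_n$ has a positive limit.*

*Proof.* If $h,h'$ are the neighborhood values of neuron $c$ in the two runs, then

$$\Delta_c(n+1)=(1-ah/n)\Delta_c(n)+(a/n)(h-h')(x(n)-w_c'(n)).$$

Since $x(n)$ has a density, a.s. no $\Delta_c(n)$ vanishes. The first claim follows from 3.1 and 3.3. Thus $n^{ap}\Delta(n)\to B\ne0$, and $n^{ap}q_n\to\|B\|_\sigma$.

Suppose $\|B\|_\sigma=0$. By 2.3, some $i\ne j$ have $|B_i|=|B_j|\ne0$. Then, for some $m$, the following event occurs:

$$\mathcal E=\big\{w(n)\to w^*,\quad b_i(m,n)/b_j(m,n)\to|\Delta_j(m)|/|\Delta_i(m)|\big\}.$$

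It suffices to show that each such event is null.

Let $n\ge m$ be large and $w=w(n)$ close to $w^*$. Put $\alpha=a/n$ and $\alpha'=a/(n+1)$. For $v,v'$ in a fixed small ball about $0$, compare two choices of $(x(n),x(n+1))$:

$$(w_i+v,\ w_j+v')\qquad\text{and}\qquad\Big(w_j+\frac{\alpha'}{\alpha}v',\ w_i+\frac{\alpha}{\alpha'}v\Big).$$

Both produce the same $w(n+2)$. The first multiplies $b_i/b_j$ by $(1-\alpha)/(1-\alpha')\ne1$, and the second by the reciprocal. Whatever the later inputs are, at most one choice leads to $\mathcal E$.

The correspondence preserves volume and $f$ is bounded below, so $P_n(\mathcal E)\le1-c$. On $\mathcal E$ this holds for all large $n$. The zero–one law gives $P(\mathcal E)=0$. □

## 4 The Number of Disagreements

For a unit vector $u\in\mathbf S$, define

$$\kappa(u)=\frac{\int|\langle\xi,u\rangle|\,|\Pi\xi|^2\,d\sigma}{\int|\langle\xi,u\rangle|^3\,d\sigma}. \tag{4.1}$$

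This is the ratio of total to radial variance for the jumps of $\Pi Z_n$ in direction $u$. It plays the part of the dimension of a random walk, and it equals $1$ when $\lambda$ is a simple eigenvalue.

**Theorem 4.1.** *Under the assumptions of Section 2, suppose that $P(\mathcal C)>0$, and condition on $\mathcal C$.*

*(i) If $a\le1/p$, then $D=\infty$ a.s.*

*(ii) If $1/p<a<1/\lambda$, then $D<\infty$ and $D=\infty$ both have positive probability.*

*(iii) If $a>1/\lambda$, then $D<\infty$ a.s.*

*(iv) Let $a=1/\lambda$. If $\kappa\le2$ everywhere, and in particular if $\lambda$ is simple, then $D<\infty$ a.s. If $\kappa>2$ everywhere, both outcomes have positive probability.*

*(v) If $a<1/\lambda$, then $n^{a\lambda}\Delta(n)$ converges a.s. to a random $W\in\mathbf S$. Almost surely, $W\ne0$ if and only if $D=\infty$, and in that case*

$$D_n\sim\frac{\|W\|_\sigma}{1-a\lambda}\,n^{1-a\lambda}. \tag{4.2}$$

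The proof is given in the Appendix.

Since $\lambda<p$, the interval in (ii) is never empty. Within it, the rate of forgetting is itself random. On $\{D<\infty\}$, Lemma 3.3 shows that $|\Delta(n)|$ has exact order $n^{-ap}$, the order given by the products $b_c$. On $\{D=\infty\}$ it has the larger exact order $n^{-a\lambda}$. For $1/2<a\lambda<1$, both orders are $o(n^{-1/2})$, so the distinction is invisible at the scale of the gaussian fluctuations.

The hypothesis $P(\mathcal C)>0$ is easy to meet. Suppose only the winner is updated, and each initial weight lies within $\frac14\min_{i\ne j}|w_i^*-w_j^*|$ of its target in $w^*$. Presenting $w_1^*,\dots,w_K^*$ cyclically gives $\rho_m=O(m^{-a/K})$, and $a/K\ge ap>10\theta$. Nearby input sequences also give a settled pair at a large time $m$, so Lemma 3.1 yields $P(\mathcal C)>0$.

In one dimension the conditioning can be removed.

**Corollary 4.2.** *Let the inputs be uniform on $[0,1]$, and let only the winner be updated. Let both initial states be strictly increasing in $(0,1)$ and differ at every neuron. Then*

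$$P(D=\infty)\ \begin{cases}=1,& a\le K,\\ \in(0,1),&K<a<K/\sin^2(\pi/2K),\\ =0,&a\ge K/\sin^2(\pi/2K).\end{cases}$$

*Proof.* For uniform inputs and gains with divergent sum and convergent sum of squares, an increasing winner-only map converges a.s. to $w_c^*=(2c-1)/2K$ (Cottrell *et al.* 1998, Theorem 5). Thus $P(\mathcal C)=1$ and $p=1/K$. In the standard basis,

$$A=\frac1KI-\frac1{4K}\sum_{c<K}(e_c+e_{c+1})(e_c+e_{c+1})^T.$$

Its eigenvalues are $K^{-1}\sin^2(\pi k/2K)$, $k=1,\dots,K$, and they are simple. □

For ten neurons, the outcome is thus random for every $a$ with $10<a\le408$. The next example shows that both cases of (iv) occur.

**Corollary 4.3.** *Let $N\ge2$ and $L^2=3/(N+1)$. Let the inputs be uniform on $[-L,L]\times\{y\in\mathbb R^{N-1}:|y|\le1\}$, a cylinder with isotropic covariance. Take two neurons, $w^*=((-L/2,0),(L/2,0))$, and gain $6/n$, and suppose $P(\mathcal C)>0$. Given $\mathcal C$, the runs a.s. eventually agree if $N\le4$. If $N\ge5$, they disagree infinitely often with probability strictly between zero and one.*

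*Proof.* Here $p=1/2$ and $\xi(y)=((L/2,y),(L/2,-y))$. The measure $\sigma$ is $1/(2L^2)$ times the uniform law on the unit ball. The eigenvalues of $A$ are $1/2$, $1/4$, and $\frac12-1/(L^2(N+1))=1/6$. The last has eigenspace $\{((0,v),(0,-v)):v\in\mathbb R^{N-1}\}$. So $a=6$ is critical, and

$$\kappa=E(|y_1||y|^2)/E|y_1|^3.$$

This ratio is the same for all rotation-invariant laws. For a standard gaussian in $\mathbb R^{N-1}$, $E|y_1|^3=2E|y_1|$, which gives $\kappa=N/2$. □

## 5 Conclusions

Convergence of two maps to the same weights does not imply that their winners eventually coincide. With gain $a/n$ and a common nondegenerate limit, eventual agreement is possible exactly when $ap>1$, and it is certain when $a\lambda>1$. The product of Yin and Allinson gives the true rate of forgetting when the disagreements die out. When they survive and $a\lambda<1$, the initial states persist through the winners at the slower rate $n^{-a\lambda}$. We have not decided the critical case in which $\kappa$ exceeds $2$ in some directions but not in all. Nor have we treated neighborhoods that never shrink to the winner.

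## Appendix: Proof of Theorem 4.1

Part (i) follows at once. On $\mathcal C\cap\{D<\infty\}$, Lemma 3.3 gives $\sum q_n=\infty$ when $ap\le1$. By the conditional Borel–Cantelli lemma, this event is null.

**Step 1: Increments.** Put

$$d_n=Z_{n+1}-Z_n=Z_n/n+(1+1/n)J,$$

and suppose $\rho_n\le n^{-\theta}$. At an agreement, $|d_n|\le C|Z_n|/n=O(n^{-\theta})$. A disagreement has probability at most $C|Z_n|/n$, and then $d_n=J+O(n^{-\theta})$. Equations 2.4 and 2.6 give

$$\begin{gathered}|d_n|\le C,\qquad nE_n|d_n|\le C|Z_n|,\qquad nE_nd_n=(I-aA)Z_n+O(n^{-\theta}|Z_n|),\\ nE_nd_nd_n^T=a\int|\langle\xi,Z_n\rangle|\,\xi\xi^Td\sigma+O(n^{-\theta}|Z_n|).\end{gathered} \tag{A.1}$$

Let $|Z_n|$ be large. Let $V$ satisfy $|\nabla^kV(z)|\le C|z|^{-k}$ for $k=1,2,3$ and all $z$ within one step of $Z_n$. Taylor's formula gives

$$nE_n[V(Z_{n+1})-V(Z_n)]=\mathcal LV(Z_n)+O(|Z_n|^{-2}+n^{-\theta}), \tag{A.2}$$

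where

$$\mathcal LV(z)=\langle\nabla V,(I-aA)z\rangle+\frac a2\int|\langle\xi,z\rangle|\,\xi^T(\nabla^2V)\xi\,d\sigma.$$

Write $s=|\Pi z|$, $t=|z-\Pi z|$ and $u=\Pi z/s$. If $s=0$, let $u$ be any unit vector of $\mathbf S$. The integral $\omega(u)=\int|\langle\xi,u\rangle|^3d\sigma$ is bounded below on the unit sphere of $\mathbf S$. When $a\lambda=1$, the matrix $I-aA$ vanishes on $\mathbf S$ and is negative definite on $\mathbf S^\perp$.

**Step 2: Certain agreement.** If $a\lambda>1$, take $V=\log|z|$. Then $\mathcal LV\le1-a\lambda+C/|z|$.

If $a\lambda=1$ and $\kappa\le2$, put $r=(s^4+t^4)^{1/4}$ and take $V=\log\log r$. The first-order part of $\mathcal L\log r$ is at most $-ct^4/r^4$. The second-order part is homogeneous of degree $-1$ and Lipschitz on $\{r=1\}$. At $u$ it equals $\frac a2\omega(u)(\kappa(u)-2)\le0$. Since $|z/r-u|\le2t/r$, it is at most $Ct/r^2$ at $z$. In the same way,

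$$\int|\langle\xi,z\rangle|\langle\nabla\log r,\xi\rangle^2d\sigma=r^{-1}\big(\omega(u)+O(t/r)\big).$$

The chain rule and Young's inequality give, for large $r$,

$$\mathcal LV\le\frac{-ct^4/r^4+Ct/r^2}{\log r}-\frac c{r\log^2r}\le\frac C{r^{4/3}}-\frac c{r\log^2r}.$$

In both cases there is an $M$ such that the left side of A.2 is at most $Cn^{-\theta}$ when $|Z_n|\ge M$. Start at any large $m$, and stop when $|Z_n|<M$ or $n=\tau$. The stopped process $V(Z_n)+C\sum_{k\ge n}k^{-1-\theta}$ is a nonnegative supermartingale, so it converges. Consequently $\liminf|Z_n|<\infty$ a.s. on $\mathcal C$.

Here $ap>1$, so by 3.3 and Lemma 3.2, $P_n(D<\infty)$ does not tend to zero on $\mathcal C$. The zero–one law proves (iii) and the first half of (iv).

**Step 3: One disagreement can reach the slow directions.**

**Lemma A.1.** *There is a constant $C_1$ such that for every $L$ there is an $\epsilon>0$ with the following property. Suppose $m$ is large, $\rho_m\le m^{-7\theta}$, and $Z_m$ is within $\epsilon$ of $\Xi$. Then for some $m'\in[m,2m]$, with $P_m$-probability at least $\epsilon$, the pair is settled at $m'$ and $Z_{m'}$ satisfies*

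$$L\le s\le1/\epsilon,\qquad t\le C_1s. \tag{A.3}$$

*Proof.* A *move* replaces $z$ by $z+\operatorname{sgn}\langle\xi(y),z\rangle\,\xi(y)$, where $y$ lies on a face and $\langle\xi(y),z\rangle\ne0$.

Suppose $z$ sees a face $F$, and another face $F'$ shares a neuron with $F$. By 2.3, every $\xi(y)$ with $y\in F$ sees $F'$. So either $z$ sees $F'$, or it does so after one move on $F$. By connectedness, from any $z_0\in\Xi$ finitely many moves lead to a vector $z'$ that sees any prescribed face.

Prescribe a face on which $|\Pi\xi|>c_0$ on a set of positive area, for some fixed $c_0>0$. Choose $y$ in that set with $\langle\xi(y),z'\rangle\ne0$. The move at $y$ can be repeated indefinitely, always with the same sign. We obtain a chain $z_0,\dots,z_k$ whose last member has $s>L$ and $t<C_1s$, where $C_1=1+\max|\xi|/c_0$.

Take $\eta$ small in terms of this chain, and suppose $|Z_m-z_0|\le\eta$. Consider $k$ consecutive blocks of $\lfloor\eta m\rfloor$ steps. Require exactly one disagreement in each block, with $J$ within $\eta$ of the corresponding move. While this requirement is met and $n<\tau$, Step 1 keeps $Z_n$ within $O(\eta)$ of the current member of the chain.

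Apply Lemma 2.1 with $\phi$ supported near the required move. Until that move occurs, it has conditional probability at least $c/m$ at each step. Any disagreement has conditional probability at most $C/m$. Here $c$ and $C$ depend on the chain and on $\eta$. Thus each block succeeds, or $\tau$ intervenes, with conditional probability at least

$$\lfloor\eta m\rfloor(c/m)(1-C/m)^{\eta m},$$

which is bounded below. The pair stays settled with probability $1-o(1)$. This proves the claim near $z_0$, and compactness of $\Xi$ completes the proof. □

**Step 4: Survival at the critical gain.** Let $a\lambda=1$ and $\kappa>2$ everywhere. Choose $\beta\in(0,1)$ with $\min\kappa>2+\beta$. On the region $\mathcal R=\{s\ge M,\ t\le2C_1s\}$, put

$$v=(M/s)^\beta,\qquad\chi=t/s,\qquad V=v+(\chi/2C_1)^4.$$

The first-order part of $\mathcal Lv$ vanishes, and differentiation gives

$$\mathcal Lv=-\frac{a\beta v}{2s}\big[\omega(u)(\kappa(u)-2-\beta)+O(\chi)\big],\qquad \mathcal L\chi^4\le-c\chi^4+C\chi^2/s.$$

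By Young's inequality,

$$\mathcal LV\le-cv/s+C(v/s)^{4/3}+Cs^{-2}.$$

These constants, and those in A.2, do not depend on $M$. On $\mathcal R$ we have $v/s\le1/M$ and $s^{-2}\le M^{\beta-1}v/s$. So for large $M$, the left side of A.2 is at most $Cn^{-\theta}$ on $\mathcal R$.

Start from a settled pair satisfying A.3, with $L$ so large that $V\le1/8$. On leaving $\mathcal R$, $V\ge1$. By optional stopping, the probability of leaving by time $\tau$ is at most $1/8+O(m^{-\theta})$. Hence, with probability at least $1/2$, $\mathcal C$ occurs and $|Z_n|\ge M$ forever. This forces $D=\infty$ a.s., because otherwise 3.1, 3.3 and $ap>1$ give $Z_n\to0$.

**Step 5: The limit $W$.** Let $\gamma=1-a\lambda>0$, and start from a settled pair at time $m$. Put $U_n=(m/n)^\gamma Z_n$, stopped at $\tau$. For $n<\tau$, A.1 gives

$$\begin{gathered}E_nU_{n+1}=U_n-\frac an(A-\lambda I)U_n+O(n^{-1-\theta}|U_n|),\\ E_n|U_{n+1}-E_nU_{n+1}|^2\le\frac Cn\Big(\frac mn\Big)^\gamma|U_n|.\end{gathered} \tag{A.4}$$

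Since $A-\lambda I$ is positive semidefinite,

$$E_m|U_n|^2\le C|Z_m|^2+C\sum_{k=m}^{n-1}k^{-1}(m/k)^\gamma E_m|U_k|. \tag{A.5}$$

The coefficients in this sum have a bounded total. By Cauchy–Schwarz, $\sup_nE_m|U_n|^2\le C(1+|Z_m|^2)$.

A.1 also gives $E_m|U_k|\le|Z_m|(k/m)^C$. If $|Z_m|\le1$, interpolation with the uniform bound gives $E_m|U_k|\le C|Z_m|^c(k/m)^{\gamma/2}$. Then A.5 improves to

$$\sup_nE_m|U_n|^2\le C|Z_m|^c. \tag{A.6}$$

By A.4, $\Pi U_n$ is an $L^2$-bounded martingale plus a drift whose total variation has $L^2$ norm $O(m^{-\theta}(1+|Z_m|))$. It therefore converges a.s. and in $L^2$ to some $U_\infty$, with

$$E_mU_\infty=\Pi Z_m+O\big(m^{-\theta}(1+|Z_m|)\big). \tag{A.7}$$

For $R_n=U_n-\Pi U_n$ and $n<\tau$, A.4 gives $E_n|R_{n+1}|^2\le(1-c/n)|R_n|^2+y_n$, where $y_n\geq0$ and $\sum E_my_n<\infty$. By the almost-supermartingale theorem (Robbins and Siegmund 1971), $|R_n|^2$ converges and $\sum_{n<\tau}|R_n|^2/n<\infty$. So $R_n\to0$ on $\{\tau=\infty\}$, and there

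$$n^{a\lambda}\Delta(n)\to W=am^{-\gamma}U_\infty\in\mathbf S.$$

By 3.3, these events exhaust $\mathcal C$ a.s. as $m$ varies.

If $W\ne0$, then $q_n\sim\|W\|_\sigma n^{-a\lambda}$ with $\|W\|_\sigma>0$. The conditional Borel–Cantelli lemma gives 4.2, and in particular $D=\infty$.

We record two estimates, both uniform in the pair at time $m$.

(a) If the pair is settled and $Z_m=o(1)$, then $P_m(\mathcal C)\to1$ and $m^\gamma W\to0$ in probability. This follows from A.6.

(b) There is an $\epsilon>0$ such that, if $\rho_m\le m^{-7\theta}$ and $Z_m$ is within $\epsilon$ of $\Xi$, then

$$P_m(\mathcal C,\ |W|\ge\epsilon m^{-\gamma})\ge\epsilon.$$

To prove (b), apply Lemma A.1 with $L=1$, and restart at $m'$. By A.7, the mean of $|U_\infty|$ is then at least $1/2$, and its second moment is bounded. The Paley–Zygmund inequality bounds the probability of $|U_\infty|\ge1/4$ from below. Finally, subtract the probability of $\tau<\infty$, which is $o(1)$.

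**Step 6: If $W=0$, the disagreements end.** Let $\mathcal E=\mathcal C\cap\{W=0\}$, and take $\epsilon$ from (b). Given the inputs before time $n$, let $H_n$ be the set of values of $x(n)$ after which $\mathcal E$ has probability less than $1-\epsilon/4$. By the zero–one law, on $\mathcal E$ we have $x(n)\in H_n$ only finitely often. Thus $\sum\mu(H_n)<\infty$ a.s. on $\mathcal E$. It suffices to prove

$$q_n\le C\mu(H_n)\quad\text{whenever }n\text{ is large and }\rho_n\le n^{-15\theta/2}. \tag{A.8}$$

Let $x$ be an input at which the runs choose winners $i\ne j$, respectively. Put

$$\tilde x=x+n^{-\theta}(w_i^*-x)\in\mathbf X.$$

Each $Q_{ik}$ is affine in the input, so $Q_{ik}(\tilde x,w^*)\le C\rho_n-cn^{-\theta}$ for all $k\ne i$. Hence both runs choose $i$ at $\tilde x$. We claim that $x\in H_n$ or $\tilde x\in H_n$.

Let $w,w'$ denote the states after input $x$, and $\tilde w,\tilde w'$ the states after input $\tilde x$. Drive all four by the same later inputs, and write $W(\cdot,\cdot)$ for the limit associated with a pair of them.

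Suppose neither input is in $H_n$. With probability at least $1-\epsilon/2$, all four runs converge to $w^*$ and $W(w,w')=W(\tilde w,\tilde w')=0$. Since $W$ is a limit of differences, this implies

$$W(\tilde w',w')=W(\tilde w,w). \tag{A.9}$$

The rescaled difference of $(\tilde w,w)$ at time $n+1$ is $O(n^{-\theta})$, so (a) applies to the right side. The rescaled difference of $(\tilde w',w')$ is $J+o(1)$, where $J$ is the jump at $x$, so (b) applies to the left side. Hence A.9 has probability at most $1-\epsilon+o(1)$. This contradiction proves the claim.

The $K$ maps $x\mapsto x+n^{-\theta}(w_i^*-x)$ have Jacobians at least $1/2$, and $f$ is bounded above and below. The claim therefore gives A.8, and (v) is proved.

**Step 7: Both outcomes occur.** Let $ap>1$. Since $P(\mathcal C)>0$, the pair is settled at some large time with positive probability. Lemma 3.2 gives $P(\mathcal C,\ D<\infty)>0$.

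On that event, Lemma 3.3 and 3.3 show that $Z_n\to0$, and that $q_n>0$ and $\rho_n\le n^{-15\theta/2}$ for all large $n$. So for any $\epsilon>0$ there are arbitrarily large $n$ at which, with positive probability, $|Z_n|\le\epsilon/2$, $\rho_n\le n^{-15\theta/2}$, and a disagreement occurs. At time $m=n+1$ we then have $\rho_m\le m^{-7\theta}$, and $Z_m$ is within $\epsilon$ of $\Xi$.

If $a\lambda<1$, estimate (b) gives $P(\mathcal C,\ D=\infty)>0$, which proves (ii). If $a\lambda=1$ and $\kappa>2$ everywhere, Lemma A.1 and Step 4 give the same conclusion, which completes (iv). □
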